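# Sharp Bounds on Causal Effects from Rank Constraints in Linear Gaussian Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set of causal effects compatible with observational data when the system is a linear Gaussian structural equation model without feedback. The graph and the causal order are unknown, and the number and arrangement of latent variables are unrestricted. The LV-IDA procedure of Malinsky and Spirtes (2016) approaches this set through conditional independence constraints. We allow arbitrary rank constraints on the covariance matrix and determine the set exactly. With $p$ measured variables, $O(p^3)$ latent variables suffice to produce every possible effect. Hence the set is semialgebraic and computable, and under rank faithfulness its sharp bounds have pointwise consistent estimators. Our main result is a converse: every nonempty compact semialgebraic set is the set of possible effects for some covariance matrix and some list of rank constraints. Under rank faithfulness, almost every finite set and almost every finite union of compact intervals occurs, and these shapes persist under small changes of the parameters. So data can confine an unidentified effect to a bounded interval that excludes zero, in models where LV-IDA gives no bound. Deciding whether a covariance matrix and a list of rank constraints permit a zero effect is complete for the existential theory of the reals.

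**Keywords:** Causal inference, latent variables, rank constraints, partial identification, trek separation

## 1. Introduction

Observational data rarely determine a single causal graph, and the graphs that remain may disagree about the effect of an intervention. Maathuis et al. (2009) proposed reporting all the effects that these graphs allow. If the resulting set is bounded away from zero, the variable is a good candidate for an experiment even though its effect is not identified. Malinsky and Spirtes (2016) carried this proposal over to linear systems with latent variables. Their LV-IDA algorithm returns finitely many regression coefficients, together with the symbol "NA" if adjustment fails in some graph. An "NA" leaves the researcher without a bound.

Two questions remain. What exactly is the set of possible effects? And can it be informative when adjustment fails? Conditional independence is only part of the evidence here. A linear model also entails that certain submatrices of the covariance matrix have low rank (Sullivant et al., 2010). The usual argument for faithfulness, that accidental constraints have measure zero, applies equally to these constraints (Spirtes, 2013). But infinitely many latent variable graphs share the same rank constraints, and ancestral graphs do not represent them.

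We answer both questions for linear Gaussian models, without background knowledge. We first reduce the infinitely many graphs to a finite list, which gives an exact, though expensive, algorithm. We then show that each rank constraint restricts the effects through explicit equations, one of which is quadratic. Finally, we use the quadratic equation to determine which compact sets can be sets of possible effects. In one example with 28 measured variables, the possible effects fill the interval $[1/2,2]$, and nearly the same bounds hold on an open set of parameters. LV-IDA returns "NA" in this example, yet even the true graph would not improve our bounds.

Most work following LV-IDA has kept to conditional independence. For an equivalence class of ancestral graphs there are now complete criteria for adjustment (Perković et al., 2018) and for nonparametric identification (Jaber et al., 2019; Chen and Mooij, 2026). Wang et al. (2023) compute the adjustment estimates without listing the graphs, and Bellot (2024) bounds interventional probabilities for discrete variables. Rank constraints have been used to recover latent structure under graphical conditions on the latent variables (e.g., Dong et al., 2024). Closest to our aim, Kummerfeld et al. (2024) and Xie et al. (2024) use them to validate proxies for confounders, obtaining sufficient conditions for point identification in restricted classes of graphs. Silva and Shimizu (2017) show that tetrad constraints do not suffice to validate instruments. None of these papers determines the set of effects that rank constraints allow.

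A different line of work assumes that the graph is known. Bounded sets of estimates are then classical in models of measurement error (Klepper and Leamer, 1984). Dörfler et al. (2024) encode polynomial systems in a known graph to show that identification at a given covariance matrix is computationally hard. Our construction has to meet two further demands: it must exclude other effects in every rival graph, and it must survive perturbation of the parameters. The form of our main result goes back to the universality theorem of Mnëv (1988), and we borrow from Abrahamsen et al. (2022) the device of doing arithmetic with reciprocals.

## 2. Definitions and Background

Let $\mathbf V$ be a set of $p$ measured variables. A *model* consists of a directed acyclic graph (DAG) $\mathcal G$, whose vertices are $\mathbf V$ and finitely many latent variables, and a parameter value $\theta$. The parameter assigns a real coefficient to each edge and a positive error variance to each vertex. Each variable is the corresponding linear combination of its parents plus an independent centered Gaussian error. Latent variables may have parents, measured or not.

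The model *generates* a positive definite covariance matrix $\Sigma=\Sigma(\theta)$ on $\mathbf V$. We write $\sigma_{AB}$ for an entry, $\sigma_{AB\cdot C}$ for a partial covariance, and $\Sigma_{\mathbf A,\mathbf B}$ for a submatrix. In subscripts, $X\mathbf D$ abbreviates $\{X\}\cup\mathbf D$.

Fix a treatment $X\in\mathbf V$, and let $\sigma$ be the column of $\Sigma$ indexed by $X$. The *effect vector* $\tau\in\mathbb R^{\mathbf V}$ has entries $\tau_W=\frac{\partial}{\partial x}\mathbf E(W\mid \mathrm{do}(X=x))$. Equivalently, $\tau_W$ is the coefficient of the error of $X$ when $W$ is written in terms of the errors. In particular, $\tau_X=1$.

A *rank constraint* $(\mathbf A,\mathbf B,r)$ states that $\operatorname{rank}\Sigma_{\mathbf A,\mathbf B}\le r$. Here $0\le r\le p$, and the sets $\mathbf A,\mathbf B\subseteq\mathbf V$ may overlap. Conditional independence is a special case, since $A$ and $B$ are independent given $\mathbf S$ exactly when $\operatorname{rank}\Sigma_{A\mathbf S,B\mathbf S}\le|\mathbf S|$. A DAG *entails* a constraint if the constraint holds for all parameter values. A model is *rank faithful* if its DAG entails every rank constraint that holds in $\Sigma$. This condition concerns only the measured variables. For each DAG it holds for almost every $\theta$, because minors of $\Sigma(\theta)$ are polynomials in $\theta$.

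A *trek* from $\mathbf A$ to $\mathbf B$ is a pair of directed paths with a common source, the left one ending in $\mathbf A$ and the right one in $\mathbf B$. Either path may be a single vertex. A pair of vertex sets $(\mathbf S_1,\mathbf S_2)$ *t-separates* $\mathbf A$ from $\mathbf B$ if every such trek has a left path meeting $\mathbf S_1$ or a right path meeting $\mathbf S_2$. Sullivant et al. (2010) prove that a DAG entails $(\mathbf A,\mathbf B,r)$ if and only if there is a t-separating pair with $|\mathbf S_1|+|\mathbf S_2|\le r$.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. The semialgebraic subsets of the line are the finite unions of points and intervals. By the Tarski–Seidenberg theorem, projections of semialgebraic sets are semialgebraic and can be computed by quantifier elimination (Bochnak et al., 1998).

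## 3. The LV-IDA Approach

LV-IDA begins with the equivalence class of maximal ancestral graphs (MAGs) determined by the conditional independencies in the data. Its global version lists the MAGs. For each one it seeks an adjustment set using the criterion of Maathuis and Colombo (2015), and it records either an effect or "NA". Its local version works on a subgraph around the treatment.

Listing is possible because finitely many MAGs stand in for infinitely many DAGs. The price is that a MAG forgets how many latent variables carry an association and how they are connected. Rank constraints retain some of this information. To use them, we need a different finite list and a replacement for regression.

## 4. Intervention Effects from Rank Constraints

We begin by defining the set to be computed.

**Definition 4.1** (*Possible effects*) *Let $\mathcal R$ be a set of rank constraints that hold in $\Sigma$. Then $\Theta(\mathcal R,\Sigma)$ is the set of effect vectors of all models that generate $\Sigma$ and whose DAGs entail $\mathcal R$. When $\mathcal R$ contains every rank constraint that holds in $\Sigma$, we write $\Theta(\Sigma)$ and call it the identified set. For a fixed DAG $\mathcal G$, $\Theta(\mathcal G,\Sigma)$ is the set of effect vectors of the models on $\mathcal G$ that generate $\Sigma$. A subscript $Y$ or $\mathbf Y$ denotes projection onto those outcomes.*

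Thus $\Theta(\Sigma)$ collects the effects in all rank faithful models of the data. If $\mathcal R$ contains only the conditional independencies, $\Theta(\mathcal R,\Sigma)$ is the set at which LV-IDA aims.

**Theorem 4.1** *Every element of $\Theta(\mathcal R,\Sigma)$ is attained by a model as in Definition 4.1 with at most*
$$N=\frac{p(p+1)}2+\sum_{(\mathbf A,\mathbf B,r)\in\mathcal R}r$$
*latent variables, and also by one with $O(p^3)$ latent variables. Hence $\Theta(\mathcal R,\Sigma)$ is semialgebraic, and Algorithm 4.1 describes it exactly. Given independent samples from a rank faithful model, the possibly infinite bounds $\inf\Theta_Y(\Sigma)$ and $\sup\Theta_Y(\Sigma)$ have pointwise consistent estimators.*

**Algorithm 4.1:** Possible effects (global)

```
Input: rank constraints R, covariance matrix Σ, treatment X
Output: a quantifier-free description of Θ(R, Σ)
1. List the DAGs with at most N latent variables.
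2. Use t-separation to keep those that entail R.
3. For each, eliminate θ from "Σ(θ) = Σ and τ(θ) = τ".
4. Return the disjunction of the results.
```

All proofs are in the appendix. The global algorithm is far too slow for routine use. The next theorem restricts the effects one constraint at a time, without any graph.

**Theorem 4.2** *Let $\tau\in\Theta(\mathcal R,\Sigma)$, and let $(\mathbf A,\mathbf B,r)\in\mathcal R$ with $\operatorname{rank}\Sigma_{\mathbf A,\mathbf B}=r$. Then at least one of the following holds:*

*(i) $\tau_{\mathbf A}$ and $\sigma_{\mathbf A}$ are in the column space of $\Sigma_{\mathbf A,\mathbf B}$;*

*(ii) $\tau_{\mathbf B}$ and $\sigma_{\mathbf B}$ are in its row space;*

*(iii) $\tau_{\mathbf B}$ is in its row space, and $\tau_{\mathbf A}=\Sigma_{\mathbf A,\mathbf B}\,w$ for some $w$ with $\tau_{\mathbf B}^\top w=0$.*

Let $\Theta^{\mathrm{loc}}(\mathcal R,\Sigma)$ consist of the vectors $\tau$ with $\tau_X=1$ that satisfy (i), (ii) or (iii) for every such constraint. We call this the *local* set. Whenever $\mathcal G$ entails $\mathcal R$,
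$$\Theta(\mathcal G,\Sigma)\subseteq\Theta(\mathcal R,\Sigma)\subseteq\Theta^{\mathrm{loc}}(\mathcal R,\Sigma).\tag{1}$$
The local set therefore gives valid bounds from any subset of the entailed constraints. We do not claim that these bounds are always sharp. They are sharp in the following converse to Theorem 4.1.

**Theorem 4.3** *For every nonempty compact semialgebraic set $K\subset\mathbb R^m$, there are a DAG $\mathcal G$ with outcomes $\mathbf Y=(Y_1,\dots,Y_m)$, a covariance matrix $\Sigma$ generated by $\mathcal G$, and rank constraints $\mathcal R$ entailed by $\mathcal G$, such that*
$$\Theta_{\mathbf Y}(\mathcal G,\Sigma)=\Theta_{\mathbf Y}(\mathcal R,\Sigma)=\Theta^{\mathrm{loc}}_{\mathbf Y}(\mathcal R,\Sigma)=K.$$
*So a nonempty compact set has the form $\Theta_{\mathbf Y}(\mathcal R,\Sigma)$ if and only if it is semialgebraic.*

The matrix in Theorem 4.3 is specially chosen, and its model need not be rank faithful. The next theorem shows that informative bounds do not depend on such a choice. For $e=(e_1<\dots<e_l)$, let $K(e)$ be either the finite set $\{e_1,\dots,e_l\}$ or, for even $l$, the union $[e_1,e_2]\cup\dots\cup[e_{l-1},e_l]$. The theorem holds under both readings.

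**Theorem 4.4** *(a) For every $e$ there are a DAG $\mathcal G$, an open set $\mathcal U$ of its parameters, and a smooth map $E:\mathcal U\to\mathbb R^l$ taking the value $e$, such that*
$$\Theta_Y(\Sigma(\theta))=\Theta_Y(\mathcal G,\Sigma(\theta))=K(E(\theta))$$
*for every rank faithful $\theta\in\mathcal U$, and so for almost every $\theta\in\mathcal U$.*

*(b) For almost every $e$, there is a rank faithful model whose identified set $\Theta_Y(\Sigma)$ is exactly $K(e)$.*

In these models, ignorance of the graph does not widen the bounds at all. It follows that other equality constraints cannot narrow them. For example, the answer is the same if we admit only DAGs with exactly the same polynomial constraints as $\mathcal G$, which is algebraic equivalence in the sense of van Ommen and Mooij (2017).

The construction also settles the complexity of the question most relevant to planning experiments. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains NP.

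**Theorem 4.5** *Given a rational covariance matrix $\Sigma$, a list $\mathcal R$ of rank constraints that hold in it, and variables $X$ and $Y$, deciding whether $0\in\Theta_Y(\mathcal R,\Sigma)$ is $\exists\mathbb R$-complete. It remains hard when $\Theta_Y(\mathcal R,\Sigma)$ is promised to be nonempty and compact.*

## 5. Examples

First consider generic data from $Z_0\to X\leftarrow Z_1$ and $X\to Y$. For the constraint $\sigma_{Z_0Z_1}=0$, alternatives (i) and (ii) fail because both variables are correlated with $X$. So $\tau_{Z_0}=\tau_{Z_1}=0$. For the constraint $\operatorname{rank}\Sigma_{XY,XZ_0}\le1$, the vector $(\tau_X,\tau_{Z_0})=(1,0)$ is not in the row space. So (i) holds, and $\tau_Y=\sigma_{XY}/\sigma_{XX}$. This recovers the simplest case of the adjustment rule of Entner et al. (2013).

Next suppose that $\Sigma_{CAA',CBB'}$ has rank two and $\sigma_{AB\cdot C}\ne0$. This is a tetrad constraint conditional on $C$. If the covariances with $X$ lie outside both its column space and its row space, then (iii) must hold. Subtracting multiples of row $C$ and column $C$ makes $\Sigma_{CA,CB}$ diagonal, with entries $\sigma_{CC}$ and $\sigma_{AB\cdot C}$. The orthogonality in (iii) then reads
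$$\Big(\tau_A-\frac{\sigma_{AC}}{\sigma_{CC}}\tau_C\Big)\Big(\tau_B-\frac{\sigma_{BC}}{\sigma_{CC}}\tau_C\Big)=-\frac{\sigma_{AB\cdot C}}{\sigma_{CC}}\,\tau_C^2.\tag{2}$$
If $\tau_C$ is identified and nonzero, the effects on $A$ and $B$ lie on a known hyperbola. Our construction combines several such hyperbolas.

For instance, take the equations
$$sw=1,\qquad (s+w)z=1,\qquad s'w'=1,\qquad (s'+w')\big(\tfrac9{10}-z\big)=1.\tag{3}$$
Together they say that $s/(1+s^2)+s'/(1+s'^2)=9/10$. Each summand is at most $1/2$, so the possible values of $s$ are those with $s/(1+s^2)\ge2/5$. These form the interval $[1/2,2]$.

The appendix turns (3) into a model with 28 measured variables in which $s$ is the effect of $X$ on $Y$. For any small $\epsilon>0$ and almost all sufficiently close parameter values,
$$[\tfrac12+\epsilon,\,2-\epsilon]\subseteq\Theta_Y(\Sigma)\subseteq[\tfrac12-\epsilon,\,2+\epsilon].$$
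The DAG contains both $X\to Y$ and a path $X\leftarrow U\to M_1\to Y$ with $U$ and $M_1$ latent. The edge $X\to Y$ is therefore invisible in its MAG (Zhang, 2008), and the output of LV-IDA contains "NA".

## 6. Conclusion

In acyclic linear Gaussian models, the effects allowed by rank constraints can be computed exactly without limiting the latent structure. Failure of adjustment, or even of identification in the true graph, does not mean that the data are silent. They may leave a finite set of values, a bounded interval, or several separate intervals.

Our graphs were designed for the proofs, and we have not shown how often such bounds arise in applications. Two other questions remain open here: which noncompact sets occur, and for which graphs the local set is exact. Theorem 4.5 suggests that practical methods will need either restrictions on the graph or relaxations of the local equations.

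## Appendix A.

We first prove Theorem 4.1. The next lemma adapts the usual removal of latent vertices (e.g., Evans, 2016) by keeping those needed for t-separation.

**Lemma A.1** *Let a model generate $\Sigma$ and have effect vector $\tau$. Suppose a vertex set $\mathbf S\supseteq\mathbf V$ contains a t-separating pair of total size at most $r$ for each $(\mathbf A,\mathbf B,r)\in\mathcal R$. Then some model with at most $|\mathbf S\setminus\mathbf V|+p(p+1)/2$ latent variables generates $\Sigma$, has effect vector $\tau$, and has a DAG that entails $\mathcal R$.*

*Proof.* Form a new DAG on the same vertices. For $W\in\mathbf S$, draw $U\to W$ if the old DAG has a nontrivial directed path from $U$ to $W$ with no interior vertex in $\mathbf S$. Its coefficient is the sum, over these paths, of the products of their coefficients. Vertices outside $\mathbf S$ receive no parents. Keep all the errors.

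By substitution, each variable in $\mathbf S$ is the same function of the errors as before, so $\Sigma$ and $\tau$ are unchanged. A new trek between measured variables expands to an old trek with the same vertices of $\mathbf S$ on each side. Thus the chosen pairs still t-separate.

The vertices outside $\mathbf S$ are now roots. They contribute $\sum_U\omega_Ua_Ua_U^\top$ to $\Sigma$, where $\omega_U$ is the variance of $U$ and $a_U$ is its effect on $\mathbf V$. By Carathéodory's theorem for cones, this sum is a positive combination of at most $p(p+1)/2$ of the matrices $a_Ua_U^\top$. Use the new weights as variances and delete the other roots. Deletion creates no treks. □

**Lemma A.2** *Every semialgebraic function from positive definite matrices to $[-1,1]$ has a pointwise consistent estimator from independent Gaussian samples.*

*Proof.* The domain can be partitioned into finitely many semialgebraic strata such that the function is continuous on each, and the closure of each stratum in the domain adds only strata of smaller dimension (Bochnak et al., 1998: chs. 2 and 9). At sample size $n$, consider the strata that have a point within $n^{-1/3}$ of the sample covariance. Choose one of least dimension, and evaluate the function at such a point.

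With probability tending to one, the stratum containing $\Sigma$ is a candidate and every candidate has $\Sigma$ in its closure. Every other candidate then has larger dimension. So we choose the correct stratum and a point converging to $\Sigma$. □

*Proof of Theorem 4.1.* Choosing one t-separating pair for each constraint in Lemma A.1 gives the bound $N$.

For the other bound we use the cut-covering theorem of Kratsch and Wahlström (2020). In a directed graph with two terminal sets of size $p$, some set of $O(p^3)$ vertices contains a minimum vertex cut from each subset of the first terminal set to each subset of the second. Cuts may contain terminals. Take two copies $W^-,W^+$ of each vertex of the DAG. Draw $W^-\to W^+$, and for each edge $U\to W$ draw $W^-\to U^-$ and $U^+\to W^+$. Paths from $\mathbf A^-$ to $\mathbf B^+$ are exactly the treks, and vertex cuts are exactly the t-separating pairs. So Lemma A.1 applies with $|\mathbf S|=O(p^3)$.

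For each of the finitely many remaining DAGs, $\Sigma(\theta)$ and $\tau(\theta)$ are polynomial maps. Hence the relation $\tau\in\Theta(\mathcal R,\Sigma)$ is semialgebraic jointly in $\tau$ and $\Sigma$, and Algorithm 4.1 computes it. There are finitely many sets $\mathcal R$, so the relation $\tau\in\Theta(\Sigma)$ is semialgebraic too. Its bounds are then semialgebraic functions of $\Sigma$, once the extended line is mapped to $[-1,1]$ by $x\mapsto x/(1+|x|)$. Lemma A.2 gives the estimators. □

Theorem 4.2 rests on the fact that entailed constraints survive a change of mechanism, which is the idea behind Pearl's (2009) notion of stability.

**Lemma A.3** *If $\tau\in\Theta(\mathcal R,\Sigma)$, then $\Sigma+\mu(\tau\sigma^\top+\sigma\tau^\top)+\nu\tau\tau^\top$ satisfies $\mathcal R$ for all real $\mu$ and $\nu$.*

*Proof.* Take a model witnessing $\tau\in\Theta(\mathcal R,\Sigma)$. Multiply the right side of the equation for $X$ by $1+\mu$, and add independent Gaussian noise $\eta$ to its error. This gives a model on the same DAG. The parents of $X$ are unaffected, so the measured vector becomes $\mathbf V+\tau(\mu X+\eta)$. Its covariance is the stated matrix with $\nu=\mu^2\sigma_{XX}+\operatorname{var}(\eta)$. The relevant minors thus vanish on an open set of pairs $(\mu,\nu)$. Being polynomials, they vanish everywhere. □

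*Proof of Theorem 4.2.* Change bases in $\mathbb R^{\mathbf A}$ and $\mathbb R^{\mathbf B}$ so that $\Sigma_{\mathbf A,\mathbf B}=\operatorname{diag}(I_r,0)$. In the corresponding blocks, write
$$\tau_{\mathbf A}=(a,a'),\quad\sigma_{\mathbf A}=(\alpha,\alpha'),\quad\tau_{\mathbf B}=(b,b'),\quad\sigma_{\mathbf B}=(\beta,\beta').$$
Let $\Delta$ be the perturbation of this submatrix in Lemma A.3. For small $\mu$ and $\nu$, the Schur complement $\Delta_{22}-\Delta_{21}(I+\Delta_{11})^{-1}\Delta_{12}$ must vanish. Its linear terms give
$$a'b'^\top=0,\qquad a'\beta'^\top+\alpha'b'^\top=0.$$
If $a'\ne0$, then $b'=\beta'=0$, which is (ii). If $b'\ne0$, we likewise obtain (i).

Suppose neither (i) nor (ii) holds. Then $a'=b'=0$, while $\alpha'$ and $\beta'$ are nonzero. Now $\Delta_{22}=0$, $\Delta_{21}=\mu\alpha'b^\top$ and $\Delta_{12}=\mu a\beta'^\top$. The coefficient of $\mu^2$ in the Schur complement is $-(b^\top a)\alpha'\beta'^\top$. So $b^\top a=0$, which is (iii). □

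The remaining theorems need a normal form for polynomial equations. A *reciprocal system* in unknowns $s=(s_1,\dots,s_d)$ consists of equations
$$u_g(s)\,v_g(s)=1,\qquad g=1,\dots,k,$$
where $u_g$ and $v_g$ are affine functions of specified disjoint sets of unknowns, indexed by $I_g$ and $J_g$. Either set may be empty. A *perturbation* changes the vector $c$ of coefficients, including the constant terms, but keeps $I_g$ and $J_g$. The system is *stable* if it has a solution and one bounded set contains the solutions of all sufficiently small perturbations. An invertible affine change of a single unknown preserves these notions.

**Lemma A.4** *Let $F(s_1,\dots,s_n)$ be a polynomial whose real zero set is nonempty and compact. There are a stable reciprocal system with coefficients $c_0$, a closed box $Q$ containing this zero set in its interior, and a smooth family of functions $F_c$ on $Q$ with $F_{c_0}=F$, such that the following holds. For $c$ near $c_0$, the projection of the solution set onto the first $n$ unknowns is the zero set of $F_c$ in $Q$.*

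*Moreover, every polynomial near $F$ of no greater degree equals $F_c$ for some $c$ depending affinely on that polynomial.*

*Proof.* After affine changes of the coordinates, the zeros of $F$ lie in $(1/2,2)^n$. Let $Q=[1/3,3]^n$. For each $s_i$, introduce a copy of (3) with $s=s_i$ and four new unknowns.

We first examine perturbations of (3), writing $o(1)$ for quantities that tend to zero uniformly with the perturbation. Let $x$ be the first factor of the first equation, so that its second factor is $1/x$. The first factor of the second equation then has the form
$$(1+o(1))\,x+(1+o(1))/x+o(1).$$
Its absolute value is at least $2-o(1)$, so $|z|\le1/2+o(1)$. The last two equations similarly give $|9/10-z|\le1/2+o(1)$. Hence $z$ and $9/10-z$ are both at least $2/5-o(1)$. This confines $s,w,s',w'$ to $[1/2-o(1),2+o(1)]$.

Conversely, let $s$ range over a compact subset of $(1/2,2)$. The first two equations determine $w$ and $z$. The first factor of the last equation must then take a value that exceeds $2$ by a fixed margin and is at most $5/2+o(1)$. As $s'$ runs over $[1,3]$, with $w'$ determined by the third equation, that factor runs from $2+o(1)$ to $10/3+o(1)$. So a solution exists. It can be chosen smoothly, since the derivative of $s'+1/s'$ is positive for $s'>1$.

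Next we compute polynomials. Let $f$ be an affine function of $s_1,\dots,s_n$ and of unknowns already computed from them. Add a constant to obtain a function $t$ that is positive on $Q$, and introduce
$$t\,w_1=1,\qquad(t+1)\,w_2=1,\qquad(w_1-w_2)\,w_3=1.$$
Then $w_3=t^2+t$, so $f^2$ is affine in the unknowns. Products follow from $4ff'=(f+f')^2-(f-f')^2$. Continue until every monomial of degree at most $\deg F$ is an affine function of the unknowns. All denominators are nonzero on the compact box $Q$. After a small perturbation, these unknowns are therefore still uniquely determined, bounded, and smooth in $c$ and $(s_1,\dots,s_n)\in Q$.

Finally add the equation $(F+1)\cdot1=1$, allowing its first factor to involve every unknown. Define $F_c$ as the perturbed left side minus one, with the computed unknowns substituted. Every solution projects to a zero of $F_c$ in $Q$. Conversely, the zeros of $F_c$ in $Q$ are close to those of $F$. They lie in a fixed compact subset of $(1/2,2)^n$, and so extend to solutions. Changing the coefficients of $F$ changes only the last equation, which proves the final claim. □

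We now associate a DAG $\mathcal G$ with a stable reciprocal system and an integer $1\le m\le d$. Its measured variables are $X$, the sets $\mathbf Z=\{Z_0,\dots,Z_d\}$ and $\mathbf Y=\{Y_1,\dots,Y_m\}$, and $C_g,A_g,A'_g,B_g,B'_g$ for each equation $g$. Put
$$\mathbf A_g=\{C_g,A_g,A'_g\},\qquad\mathbf B_g=\{C_g,B_g,B'_g\},\qquad\mathbf D=\mathbf Y\cup\bigcup_g\{C_g,A_g,B_g\}.$$
There are latent variables $M_1,\dots,M_d$ and $L_1,\dots,L_k$, and the following edges:

- $X\to L_g$, $\;L_g\to C_g,A_g,A'_g$, and $C_g\to B_g,B'_g$;
- $M_j\to A_g$ for $j\in I_g$, and $M_j\to B_g$ for $j\in J_g$;
- $X\to Y_i$ and $M_i\to Y_i$ for $i\le m$.

To *link* two vertices is to give them a new latent parent with no other edges. We link:

- $X$ with each $Z_j$;
- each member of $\{X\}\cup\mathbf Z$ with each $M_j$, $A'_g$ and $B'_g$;
- $L_g$ with $B_g$ and with $B'_g$;
- any two measured variables outside $\{X\}\cup\mathbf Z$, unless one is in $\mathbf A_g$ and the other is $B_g$ or $B'_g$ for the same $g$.

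Let $\mathcal R_0$ consist of the constraints

(R1) $\sigma_{Z_iZ_j}=0$ for $i\ne j$;

(R2) $\operatorname{rank}\Sigma_{X\mathbf D,X\mathbf Z}\le d+1$;

(R3) $\operatorname{rank}\Sigma_{\mathbf A_g,\mathbf B_g}\le2$ for each $g$.

Let $\Gamma$ denote a $\mathbf D\times d$ matrix of coefficients for the edges out of $M=(M_1,\dots,M_d)$. We extend it by zero rows when needed. Its rows $C_g$ are zero. Call a pair $(\Sigma,\Gamma)$ *admissible* if $\Sigma$ satisfies (R1) and (R3), and the columns of $\Sigma_{X\mathbf D,X\mathbf Z}$ lie in the span of $\sigma_{X\mathbf D}$ and the columns of $\Gamma$. The last condition implies (R2).

**Lemma A.5** *Every model on $\mathcal G$ gives an admissible pair. In particular, $\mathcal G$ entails $\mathcal R_0$.*

*Proof.* Distinct members of $\mathbf Z$ have no common ancestor, which gives (R1).

A directed path into $\mathbf A_g$ that avoids $L_g$ starts in $\mathbf A_g\cup\{M_j:j\in I_g\}$ or at a linking parent of that set. A directed path into $\mathbf B_g$ that avoids $C_g$ starts in $\{B_g,B'_g\}\cup\{M_j:j\in J_g\}$ or at a linking parent of that set. The two sets are disjoint and no link joins them. So $(\{L_g\},\{C_g\})$ t-separates $\mathbf A_g$ from $\mathbf B_g$, which gives (R3).

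Finally, the vector $(X,\mathbf D)$ equals $\tau_{X\mathbf D}X+\Gamma M$ plus terms independent of $(X,\mathbf Z)$. Hence the columns of $\Sigma_{X\mathbf D,X\mathbf Z}$ lie in the span of $\tau_{X\mathbf D}$ and $\Gamma$. The column $\sigma_{X\mathbf D}$ has a nonzero $X$ entry, so it can replace $\tau_{X\mathbf D}$ in this span. □

We next choose a particular admissible pair. Let $\Lambda$ be the $\mathbf D\times d$ matrix whose rows $A_g$, $B_g$ and $Y_i$ are the linear parts of $u_g$, $v_g$ and $s_i$, and whose rows $C_g$ are zero. Its columns $\Lambda_j$ are linearly independent, since otherwise the solution set would contain a line.

For small $\delta>0$, let $\Gamma_0=\delta\Lambda$. Let $\Sigma_0$ be the symmetric matrix with unit diagonal and
$$\sigma_{XZ_j}=\sigma_{XC_g}=\sigma_{XA'_g}=\sigma_{XB'_g}=\delta,\qquad\sigma_{XA_g}=\delta^2u_g(0),\qquad\sigma_{XB_g}=\delta^2v_g(0),$$
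$$\sigma_{ab}=-\delta^2\quad\text{for }a\in\{A_g,A'_g\},\ b\in\{B_g,B'_g\},$$
$$\Sigma_{\mathbf D,Z_0}=\delta\sigma_{\mathbf D},\qquad\Sigma_{\mathbf D,Z_j}=\delta\sigma_{\mathbf D}+\delta^2\Lambda_j\quad(j\ge1).$$
All other entries are zero. The pair $(\Sigma_0,\Gamma_0)$ is admissible, and $\Sigma_0$ is positive definite for small $\delta$. For small $\delta$, the following open conditions hold at this pair, and so at all nearby admissible pairs:

(O1) Each $\sigma_{XZ_j}$ and $\sigma_{XC_g}$ is nonzero, $\Gamma$ has rank $d$, and $\Sigma_{X\mathbf D,\mathbf Z}$ has rank $d+1$.

(O2) Each $\Sigma_{C_gA_g,C_gB_g}$ is invertible. The vector $\sigma_{\mathbf A_g}$ is outside the column space of $\Sigma_{\mathbf A_g,\mathbf B_g}$, and $\sigma_{\mathbf B_g}$ is outside its row space.

To check (O2), note that at $\Sigma_0$ both spaces consist of the vectors whose last two entries agree.

For a nearby admissible pair and any $s\in\mathbb R^d$, define $\tau(s)$ by
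$$\tau_X=1,\qquad\tau_{\mathbf Z}=0,\qquad\tau_{\mathbf D}=\sigma_{\mathbf D}/\sigma_{XX}+\delta\Gamma s.$$
Give $\tau_{A'_g}$ and $\tau_{B'_g}$ the unique values that put $\tau_{\mathbf A_g}$ and $\tau_{\mathbf B_g}$ in the column and row spaces of $\Sigma_{\mathbf A_g,\mathbf B_g}$. At $(\Sigma_0,\Gamma_0)$ this gives
$$\tau_{C_g}=\delta,\quad\tau_{A_g}=\tau_{A'_g}=\delta^2u_g(s),\quad\tau_{B_g}=\tau_{B'_g}=\delta^2v_g(s),\quad\tau_{Y_i}=\delta^2s_i.\tag{4}$$

Substitute $\tau(s)$ into (2) for each $g$. The value $\tau_{C_g}$ is nonzero and does not depend on $s$, and the two factors involve only the unknowns indexed by $I_g$ and $J_g$. At $(\Sigma_0,\Gamma_0)$ the equation is $\delta^2u_g\cdot\delta^2v_g=\delta^4$. In general, divide the first factor by $\delta^2$ and rescale the second so that the right side is one. The result is a perturbation of the original system, with coefficients smooth in $(\Sigma,\Gamma)$. We call it the *induced system*.

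**Lemma A.6** *For an admissible pair near $(\Sigma_0,\Gamma_0)$, every $\tau\in\Theta^{\mathrm{loc}}(\mathcal R_0,\Sigma)$ equals $\tau(s)$ for a solution $s$ of the induced system.*

*Proof.* By (O1) and (O2), every rank bound in $\mathcal R_0$ is attained. For (R1), alternatives (i) and (ii) fail by (O1), so $\tau_{\mathbf Z}=0$.

For (R2), the columns indexed by $\mathbf Z$ already span the column space. A combination of rows that vanishes on these columns must therefore vanish entirely. Thus $\tau_{X\mathbf Z}=(1,0,\dots,0)$ is not in the row space, and (i) holds. Admissibility and $\tau_X=1$ give $\tau_{\mathbf D}=\sigma_{\mathbf D}/\sigma_{XX}+\delta\Gamma s$ for some $s$.

For (R3), (O2) excludes (i) and (ii). Alternative (iii) determines $\tau_{A'_g}$ and $\tau_{B'_g}$ as above and gives (2). □

**Lemma A.7** *Fix a sufficiently small $\delta$. For every admissible pair near $(\Sigma_0,\Gamma_0)$ and every solution $s$ of its induced system, some model on $\mathcal G$ generates $\Sigma$, has coefficients $\Gamma$ on the edges out of $M$, and has effect vector $\tau(s)$. Its parameters are given by smooth formulas in $(\Sigma,\Gamma,s)$.*

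*Proof.* Write $\tau=\tau(s)$. In this proof $b$ stands for $B_g$ or $B'_g$. Let $\ell_g=\tau_{\mathbf A_g}/\tau_{C_g}$, extended by zeros. Assign the coefficient $\tau_{C_g}$ to $X\to L_g$, the coefficients $\ell_g$ to the edges out of $L_g$, $\tau_b/\tau_{C_g}$ to $C_g\to b$, $\tau_{Y_i}$ to $X\to Y_i$, and $\Gamma$ to the edges out of $M$. The effect vector is then $\tau$.

For a vertex $W$ that is not a linking parent, let $\xi_W$ be its error plus the contributions of its linking parents. Thus $M=\xi_M$. Define $\tilde X=X$, $\tilde b=b-(\tau_b/\tau_{C_g})C_g$, and $\tilde W=W-\tau_WX$ for all other measured $W$. This is an invertible linear transformation of $\mathbf V$, and the structural equations give
$$\tilde{\mathbf V}=\xi_{\mathbf V}+\Gamma\xi_M+\sum_g\ell_g\,\xi_{L_g}.\tag{5}$$
Let $\Omega$ be the covariance of $\tilde{\mathbf V}$ computed from $\Sigma$. We must make the right side of (5) have covariance $\Omega$. We use three facts.

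First, $\Omega_{Z_iZ_j}=0$ for $i\ne j$, by (R1).

Second, $\Omega_{\mathbf D,X\mathbf Z}=\Gamma P$ for a unique matrix $P$. Indeed, the columns of $\Sigma_{X\mathbf D,X\mathbf Z}$ lie in the span of $\tau_{X\mathbf D}$ and $\Gamma$. The map $(X,\mathbf D)\mapsto\tilde{\mathbf D}$ sends $\tau_{X\mathbf D}$ to zero and fixes the columns of $\Gamma$.

Third, $\Omega_{\mathbf A_g,b}=h_b\ell_g$ for a scalar $h_b$. The plane orthogonal to $\tau_{\mathbf B_g}$ contains the one-dimensional kernel of $\Sigma_{\mathbf A_g,\mathbf B_g}$, so its image under that matrix is a line. Since $s$ solves (2), alternative (iii) holds and this line is spanned by $\tau_{\mathbf A_g}$. The coefficient vector of $\tilde b$ lies in the plane, so $\operatorname{cov}(\mathbf A_g,\tilde b)$ is a multiple of $\tau_{\mathbf A_g}$. Replacing $\mathbf A_g$ by $\mathbf A_g-\tau_{\mathbf A_g}X$ preserves this property. The entry $C_g$ shows that $h_b=\Omega_{C_gb}$.

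Now set
$$\operatorname{cov}(\xi_M)=I,\quad\operatorname{var}(\xi_{L_g})=\tfrac12,\quad\operatorname{cov}(\xi_M,\xi_{X\mathbf Z})=P,\quad\operatorname{cov}(\xi_{L_g},\xi_b)=h_b,$$
and set all other covariances involving $\xi_M$ or $\xi_{L_g}$ to zero. There is then a unique symmetric block $\operatorname{cov}(\xi_{\mathbf V})$ for which (5) gives $\Omega$. Call the whole proposed covariance matrix $\Psi$.

The unlinked measured pairs are the pairs within $\mathbf Z$, those between $\mathbf D$ and $\{X\}\cup\mathbf Z$, and those between $\mathbf A_g$ and $\{B_g,B'_g\}$. The three facts show that $\Psi$ vanishes on these three kinds of pair. For the last kind we also use $I_g\cap J_g=\emptyset$, so that $M$ contributes nothing. Thus $\Psi$ has nonzero off-diagonal entries only at linked pairs.

It remains to realize $\Psi$ with positive error variances. By stability, all solutions under consideration lie in a fixed closed ball. At $(\Sigma_0,\Gamma_0)$, the columns of $P$ indexed by $X$, $Z_0$ and $Z_j$ are
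$$-\delta s,\qquad-\delta^2s,\qquad\delta\mathbf 1_j-\delta^2s,$$
where $\mathbf 1_j$ is the $j$th unit vector. By (4), $\Omega=I+O(\delta)$, and the entries of $\ell_g$ other than its entry $1$ at $C_g$ are $O(\delta)$. Hence $\Psi$ differs by $O(\delta)$ from a diagonal matrix with entries $1$ and $1/2$, uniformly over the ball.

Give the parent linking $U$ and $W$ unit variance and coefficients $\sqrt\delta$ and $\Psi_{UW}/\sqrt\delta$. This produces the required covariances and uses $O(\delta)$ of each variance. Assign the remainders to the errors. They are positive for small $\delta$. With $\delta$ fixed, all these formulas are smooth in $(\Sigma,\Gamma,s)$, so by compactness of the ball the remainders stay positive at nearby pairs. □

**Lemma A.8** *For a stable reciprocal system with coefficients $c_0$, there are a parameter value $\theta_0$ of $\mathcal G$ and a smooth map $c(\theta)$, defined near $\theta_0$, with $c(\theta_0)=c_0$ and the following property. The sets*
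$$\Theta_{\mathbf Y}(\mathcal G,\Sigma(\theta)),\qquad\Theta_{\mathbf Y}(\mathcal R_0,\Sigma(\theta)),\qquad\Theta^{\mathrm{loc}}_{\mathbf Y}(\mathcal R_0,\Sigma(\theta))$$
*all equal the projection onto $(s_1,\dots,s_m)$ of the solution set for $c(\theta)$.*

*Proof.* Obtain $\theta_0$ by applying Lemma A.7 to $(\Sigma_0,\Gamma_0)$ and any solution. By Lemma A.5, nearby parameters give nearby admissible pairs. By Lemmas A.6 and A.7, the three sets in (1) all consist of the vectors $\tau(s)$ with $s$ a solution of the induced system.

Multiply each $Y_i$ by $\delta^{-2}$, which only reparameterizes the models on $\mathcal G$. Its effect is now an affine function of $s_i$ alone, equal to $s_i$ at $\theta_0$. Take this function as the new $i$th unknown, and let $c(\theta)$ be the resulting coefficients. □

*Proof of Theorem 4.3.* A closed semialgebraic set is a finite union of sets $\{y:f_{ij}(y)\ge0\text{ for all }j\}$ with polynomial $f_{ij}$ (Bochnak et al., 1998: Theorem 2.7.2). Write $K$ in this way, repeating inequalities so that $j$ has the same range for every $i$. The polynomial
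$$F(y,t)=\prod_i\sum_j\big(f_{ij}(y)-t_j^2\big)^2$$
has a nonempty compact zero set whose projection onto $y$ is $K$. Apply Lemma A.4, and then Lemma A.8 at $\theta_0$. The "only if" statement follows from Theorem 4.1. □

*Proof of Theorem 4.4.* Take $F=\prod_i(y-e_i)$ for a finite set, and $F=t^2+\prod_i(y-e_i)$ for a union of intervals. Apply Lemmas A.4 and A.8 with $m=1$. If $\theta$ is rank faithful, then
$$\Theta(\mathcal G,\Sigma(\theta))\subseteq\Theta(\Sigma(\theta))\subseteq\Theta(\mathcal R_0,\Sigma(\theta)).$$
So the identified set is the projection onto $y$ of the zeros of $F_{c(\theta)}$ in $Q$.

In the first case the zeros of $F$ are simple. They move smoothly with $\theta$ and no others appear, which defines $E$.

In the second case the zero set of $F$ consists of $l/2$ closed curves on which the gradient does not vanish. These curves persist under small smooth perturbations, and their projections remain disjoint compact intervals. The endpoints occur where $F_{c(\theta)}=\partial_tF_{c(\theta)}=0$. At $\theta_0$ the solutions of these two equations are the points $(e_i,0)$, and the Jacobian is invertible at each. The implicit function theorem gives the smooth map $E$. This proves (a).

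For (b), let $e'$ vary near $e$. By Lemma A.4 the corresponding polynomial is represented by coefficients $c'$ that are smooth in $e'$. That lemma's construction also gives a smoothly varying solution with $y=e'_1$ (and $t=0$); use its value at $e$ to define $\theta_0$. Form $(\Sigma_0,\Gamma_0)$ from $c'$ with the same $\delta$, and apply Lemma A.7 and the rescaling of $Y$. This gives a smooth map $e'\mapsto\theta(e')$ with $c(\theta(e'))=c'$, and hence $E(\theta(e'))=e'$.

Thus $E$ is a submersion at $\theta_0$. The parameters that are not rank faithful form a null set. By Fubini's theorem, almost every $e'$ near $e$ has a rank faithful preimage under $E$. Countably many such neighborhoods cover all choices of $e$. □

*Proof of Theorem 4.5.* For membership, the bound $N$ in Theorem 4.1 is polynomial in the input size. Guess a DAG of this size and a t-separating pair for each constraint. These can be checked in polynomial time, so the guess and its check can be encoded by existentially quantified Boolean variables. Then quantify over a coefficient matrix $B$ supported on the DAG, a positive diagonal matrix $\Phi$, and a matrix $T$, subject to
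$$(I-B)T=I,\qquad(T\Phi T^\top)_{\mathbf V,\mathbf V}=\Sigma,\qquad T_{YX}=0.$$

For hardness, Abrahamsen et al. (2022) prove that it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[1/2,2]^n$. Given such equations, restrict each variable to exactly $[1/2,2]$ by a copy of (3). Compute the sum $f$ of the squared residuals as in Lemma A.4. Introduce a new first unknown $s_1$ with the equation $(s_1-f+1)\cdot1=1$.

This reciprocal system is stable and has polynomial size. The values of $s_1$ form a nonempty compact set, which contains zero exactly when the given equations are solvable. The coefficients and solutions are polynomially bounded, and therefore so are the constants in the $O(\delta)$ estimates of Lemma A.7. We may take $\delta$ to be the reciprocal of a polynomial in the input size. The list $\mathcal R_0$ and the rational matrix $\Sigma_0$, with $Y$ rescaled, can then be written down in polynomial time. By Lemma A.8, their set of possible effects on $Y$ is the set of values of $s_1$. □
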